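\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Rup}{R_{\mathrm{uplink}}}
\newcommand{\Rus}{R_{\mathrm{user}}}

\begin{document}
\title{Secure Aggregation with Dropouts at Arbitrary Times: Order-Optimal Communication Loads and the Exact Capacity Region for One Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study information-theoretically secure aggregation of $N$ models of length $L$. The server may collude with $T$ users, and up to $D\ge1$ users may drop out at any moment, even in the middle of a message. Let $K=N-T-D$. The protocol \texttt{SwiftAgg+}, which improves on \texttt{SwiftAgg}, sends $(1+T/K)L$ symbols to the server and $N(N-1)L/K$ symbols between users. We give a scheme that, for large $L$, sends $L$ symbols to the server and $O(N+T^2/K)L$ symbols between users. We prove that this is optimal up to an absolute constant for all $N,T,D$. When $T^2/(NK)$ tends to zero or to infinity, we also find the leading constant: the optimal normalized user-to-user load is $(1+o(1))(N+(N+T^2)/K)$. For $D=1$ we determine the capacity region exactly. The scheme shares individual models with little redundancy and protects only their sums against heavy dropout. The converse identifies the moment after which a user can no longer be left out of the sum, and bounds the communication before and after that moment.
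\end{abstract}

\section{Introduction}
In federated learning~\cite{mcmahan}, a server repeatedly adds up models that $N$ users have trained on private data. Secure aggregation~\cite{bonawitz} lets the server obtain this sum and nothing else, even if it colludes with $T$ users and $D$ users drop out. Throughout, we write
\[
U=N-D,\qquad K=N-T-D\ge 1.
\]
We are interested in the total uplink load $\Rup$ and the total user-to-user load $\Rus$, both normalized by the model length $L$.

Jahani-Nezhad, Maddah-Ali, Li and Caire~\cite{swift} defined the capacity region of these two loads. Their protocol \texttt{SwiftAgg} achieves $(T+1,(N-1)(T+D+1))$. With ramp secret sharing, their later protocol \texttt{SwiftAgg+}~\cite{swiftplus} achieves $(U/K,N(N-1)/K)$, which approaches the cut-set bounds when both $T$ and $D$ are $o(N)$. In another line of work, keys are distributed first and every user then uploads a masked model~\cite{zhaosun,light,yi,zhu}. The uplink load is then at least the number of contributing users.

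The closest result to ours is that of Sun~\cite{sun}, who settled the case $D=0$. For $T\le N-2$ the region is $\Rup\ge1$, $\Rus\ge N(N-1)/(N-T)$. This also settles the case in which all dropped users are silent from the start, since one roll call identifies them. It does not cover users who leave \emph{during} the protocol. Restarting after each dropout can multiply the cost by $D+1$. It also breaks privacy, because a coalition that has seen part of one sum learns part of an individual model from the next. The redundancy of \texttt{SwiftAgg+} does handle such dropouts, once the users agree on who has finished sharing. However, it protects every single model against all $D$ dropouts.

In this paper we show that most of this redundancy is unnecessary, and we bound the part that is necessary. For dropouts at arbitrary times, with perfect privacy and worst-case loads, we obtain the following.
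\begin{enumerate}
\item Uplink load $1$ is achievable with user-to-user load $O(N+T^2/K)$. This order is optimal for all parameters and all uplink loads.
\item At uplink load $1$, the optimal user-to-user load is $(1+o(1))(N+(N+T^2)/K)$ whenever $T^2/(NK)$ tends to $0$ or $\infty$. In particular, if $T=o(N)$, any constant fraction of dropouts below $1$ is asymptotically free.
\item For $D=1$ the capacity region is determined exactly. If $T\ge1$, the two loads cannot be minimized together, in contrast with $D=0$.
\end{enumerate}
Table~\ref{tab} compares the loads. The scheme uses all user-to-user links and more rounds than \texttt{SwiftAgg}; we do not optimize these resources.

\begin{table}[h]
\centering
\caption{Normalized loads. The last three columns give the leading term of $\Rus$ as $N\to\infty$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\Rup$ & $\Rus$ & $T=o(N)$, $D=\beta N$ & $T=o(\sqrt N)$, $K$ fixed & $T=D=N/3$\\
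\hline
\texttt{SwiftAgg}~\cite{swift} & $T+1$ & $(N-1)(T+D+1)$ & $\beta N^2$ & $N^2$ & $2N^2/3$\\
\texttt{SwiftAgg+}~\cite{swiftplus} & $1+T/K$ & $N(N-1)/K$ & $N/(1-\beta)$ & $N^2/K$ & $3N$\\
Proposed scheme & $1$ & $O(N+T^2/K)$ & $N$ & $N+N/K$ & $<1.9N$\\
Converse & $1$ & $\Omega(N+T^2/K)$ & $N$ & $N+N/K$ & $1.5N$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} gives the scheme and its analysis, and Section~\ref{sec:conv} proves the converse and the optimality statements.

\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For an indexed family, $X_{\cA}=(X_n)_{n\in\cA}$. Entropies are measured in symbols of the field $\mathbb F$.

\section{Problem formulation}\label{sec:model}
There are users $1,\dots,N$ and a server, indexed by $0$. We assume $D\ge1$, $T\ge0$ and $T<N-D$. User $n$ holds a model $\W_n\in\mathbb F^L$, where $\mathbb F$ is any finite field. We write $\Sigma_{\cS}=\sum_{n\in\cS}\W_n$. Every party has finite private randomness, independent of the models and of the randomness of the other parties. All links are private and error-free.

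Time is divided into slots $t=1,2,\dots$. A \emph{dropout pattern} names at most $D$ users and gives, for each, a slot from which it is permanently inactive. At the start of each slot, the parties learn who is active. From this history alone, the scheme either stops or selects an active sender and an active receiver. The sender transmits one symbol of $\mathbb F$, which is an arbitrary function of the history and of its state. The \emph{state} $V_n^t$ of party $n$ consists of its model (if any), its randomness, and the symbols it received in slots $1,\dots,t$. The scheme must stop under every pattern. The \emph{view} of the server together with a set $\cT$ of users is $Y^t_{\cT}=(V_0^t,V_{\cT}^t)$.

For every pattern there must be a set $\cS\subseteq[N]$, containing all users active at the end, for which the following hold.

\textbf{1. Correctness:} The final state of the server determines $\Sigma_{\cS}$.

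\textbf{2. Privacy Constraint:} For every $\cT\subseteq[N]$ with $|\cT|\le T$, the distribution of the final view $Y_{\cT}$, given the models, depends only on $\W_{\cT}$ and $\Sigma_{\cS}$.

A user who leaves late may be included in $\cS$, as in~\cite{bonawitz}. A user who is never active cannot be included, by correctness. So if the dropped users are silent throughout, $\cS$ is exactly the set of surviving users, and the two conditions give those of~\cite{swift,swiftplus}.

\begin{definition}[Communication loads]
$\Rup^{(L)}$ is the maximum over all patterns of the number of symbols sent from users to the server, divided by $L$. $\Rus^{(L)}$ is defined in the same way for symbols sent between users. Symbols sent by the server are free.
\end{definition}

A pair $(\Rup,\Rus)$ is achievable if it bounds from above the upper limits of these loads, as $L\to\infty$, for some sequence of schemes. The capacity region $\mathcal C_{N,D,T}$ is the closure of the set of achievable pairs. Let
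\[
R^*(u)=\inf\{R:(u,R)\in\mathcal C_{N,D,T}\}.
\]
Limits in $N$ are always taken after the limit in $L$.

\begin{remark}
Free knowledge of the active set and a free downlink make the converse stronger. The scheme needs only a roll call after each of its $O(\sqrt L)$ steps, which costs $o(L)$ symbols in total. Its load bounds count every symbol scheduled at the start of a step, so they also cover symbols sent to a user whose departure has not yet been noticed.
\end{remark}

\section{Main results}\label{sec:main}
The inner and outer bounds depend on the uplink load $u\ge1$ through the same function,
\[
\Delta(u)=\frac{(U-1)(U-Ku)^+}{KT}\quad(T\ge1),\qquad \Delta(u)=0\quad(T=0).
\]
For $T\ge1$ it falls linearly from $(U-1)/K$ at $u=1$ to zero at $u=U/K$. For integers $K\le Q\le N-T$, define
\begin{align*}
\Psi_Q&=\frac{(T+Q)^2}{Q}+\sum_{m=T+Q+1}^{N}\frac{m}{m-T},\qquad
P_Q=\min\Big\{\frac{N(N-1)}{Q},\ (1+3Q^{-1/3})^3\,\Psi_Q\Big\},\\
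G_K&=P_K,\qquad G_Q=P_Q+\frac{(T+Q)(N-1)}{QK}+\frac{(T+Q-1)(T+Q-2)}{K}\quad(Q>K).
\end{align*}
Expanding gives $\Psi_Q=N+T^2/Q+T\big(1+\sum_{h=Q+1}^{N-T}1/h\big)$. The last sum is at most $\ln(N/Q)$, and $1+\ln x\le2\sqrt x$. Hence
\begin{equation}\label{psi}
N+T^2/Q\le\Psi_Q\le\big(\sqrt N+T/\sqrt Q\big)^2 .
\end{equation}

\begin{theorem}[Achievability]\label{thm:ach}
For every $u\ge1$,
\[
R^*(u)\le\min_{K\le Q\le N-T}G_Q+\Delta(u).
\]
\end{theorem}

The proof is in Section~\ref{sec:scheme}. Since $G_K\le N(N-1)/K$ and $\Delta(U/K)=0$, this region contains the point of \texttt{SwiftAgg+}. Since $U/K\le T+1$ and $N/K\le T+D+1$, it also contains the region of \texttt{SwiftAgg}.

\begin{theorem}[Converse]\label{thm:conv}
Every point of $\mathcal C_{N,D,T}$ has $\Rup\ge1$. For every $u\ge1$,
\begin{equation}\label{conv1}
R^*(u)\ge\max\Big\{\frac{N(N-1)}{N-T-1},\ \frac{U(U+1)}{K}\Big\}+\Delta(u).
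\end{equation}
Moreover, for every integer $s$ with $U\le s\le N-1$,
\begin{equation}\label{conv2}
\Big(1+\frac{s}{N-1}\Big)R^*(u)\ge N-u+\frac{N-1}{K}\Big(1-\frac{U+Ku}{s}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Optimal loads]\label{thm:opt}\leavevmode
\begin{enumerate}
\item If $D=1$, then
\[
\mathcal C_{N,1,T}=\Big\{(\Rup,\Rus):\ \Rup\ge1,\ \ \Rus\ge\frac{N(N-1)}{N-T-1}+\Delta(\Rup)\Big\}.
\]
\item For all $N,T,D$ and all $u\ge1$, we have $R^*(u)=\Theta(N+T^2/K)$, with absolute constants.
\item Let $N\to\infty$ with $1\le u=o(N)$, and suppose that $T^2/(NK)$ tends to $0$ or to $\infty$. Then
\[
R^*(u)=(1+o(1))\Big(N+\frac{N+T^2}{K}\Big).
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:conv} and~\ref{thm:opt} are proved in Section~\ref{sec:conv}. Part 1 shows that the timing of dropouts matters. For $T=N-2$, one user who may be silent from the start can be handled with user-to-user load $N(N-1)/2$, by~\cite{sun}. One user who may leave at any time requires at least twice as much.

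\section{The Proposed Scheme}\label{sec:scheme}
The scheme is built from known tools: ramp secret sharing~\cite{shamir,blakley}, linear resharing~\cite{grr}, reconstruction through a single user~\cite{dn}, and short segments that are repeated after a fault~\cite{hmp}. Our contribution is to combine sharings of different redundancy so that the total work lost to dropouts is small.

\subsection{Motivation Example}
Let $N=12$, $T=2$ and $D=9$, so that $K=1$. Both \texttt{SwiftAgg} and \texttt{SwiftAgg+} give each user a full-size share of every model. Their loads are $(3,132)$.

Instead, let each user distribute shares of size $L/4$, any six of which determine its model and any two of which reveal nothing. This costs $12\cdot11/4=33$. By adding shares, the users obtain a sharing of the sum that survives as long as six of them remain.

Six users now reshare their shares, producing a sharing of the sum that any three users can open. This costs $6\cdot11/4=16.5$. If fewer than six users remain before it is finished, the sum may be lost. Nothing has been revealed at that point, so the remaining users can start again with full-size shares. There are at most five of them, and this costs at most $5\cdot4=20$.

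Finally, two users send their shares to a third, who sends the sum to the server. Resharing and opening proceed in short segments, so an interruption wastes only $o(L)$ symbols. The worst-case loads are at most $(1,71.5)$.

The general scheme applies the same idea once more, to small batches of users.

\subsection{General case}
Let $\mathbb L$ be an extension field of $\mathbb F$ with distinct nonzero elements $\alpha_1,\dots,\alpha_N$. Fix $Q$ and put $M=T+Q$. After padding with $O(1)$ zeros, regard each model as a vector over $\mathbb L$ whose length is divisible by $N!\,QK$. This identification respects addition. Costs below are in units of the padded model size.

\emph{Sharing.} To deal a \emph{$k$-sharing of width $d$} of a vector, cut it into consecutive pieces in $\mathbb L^d$, and group these into consecutive runs of $k$ pieces. For each run $\mathbf s_1,\dots,\mathbf s_k$, form
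\[
\mathbf f(x)=\sum_{a=1}^k\mathbf s_ax^{a-1}+\sum_{j=1}^T\mathbf z_jx^{k+j-1}
\]
with fresh uniform $\mathbf z_j\in\mathbb L^d$, and give $\mathbf f(\alpha_n)$ to each active user $n$. A share has $1/k$ times the size of the vector, and any $T+k$ shares determine the vector. We call any family of polynomials of degree less than $T+k$ with these $k$ lowest coefficients a $k$-sharing of the vector. Sharings with the same $k$ and $d$ can be added.

\emph{Resharing.} A $k$-sharing of width $k'd$ is converted into a $k'$-sharing of width $d$ as follows. For each polynomial $\mathbf f$, a participating user $j$ deals a $k'$-sharing of width $d$ of $\mathbf f(\alpha_j)$. This is a single polynomial $\mathbf g_j$. Let $\mathcal J$ be a set of $T+k$ users who have completed this. Interpolation gives public scalars with $\mathbf s_a=\sum_{j\in\mathcal J}\lambda_{a,j}\mathbf f(\alpha_j)$. Therefore
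\begin{equation}\label{reshare}
\sum_{j\in\mathcal J}\lambda_{a,j}\,\mathbf g_j(x)
\end{equation}
is a $k'$-sharing of $\mathbf s_a$, and each active user computes its share locally. When $m$ users are active, resharing a vector of model size costs at most $(m-1)/(kk')$ per participant.

A \emph{segment} of a sharing is a group of $\lceil\sqrt L\rceil$ of its polynomials (fewer in the last group). Transmissions to or from an inactive user are skipped. Whenever users are to be chosen, we take those of lowest index.

\begin{enumerate}
\item {\bf Accumulation.} This phase produces a set $\cS$ and a $Q$-sharing of width $K$ of $\Sigma_{\cS}$. We use whichever of the following two methods gives the minimum in $P_Q$.

In the \emph{direct method}, every active user deals a $Q$-sharing of its model. Then $\cS$ is the set of users still active, and their sharings are added.

The \emph{batch method} starts with $\cS=\emptyset$ and the zero sharing as an accumulator. An active user outside $\cS$ is \emph{pending}. Let $\theta=Q^{-1/3}$. While some user is pending, run the following \emph{stage}, where $m$ is the number of active users at its start and
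\[
k=\Big\lceil\frac{m-T}{1+\theta}\Big\rceil .
\]
\begin{enumerate}
\item Choose a batch of $\lceil\theta^2m\rceil$ pending users, or all of them if there are fewer. Each deals a $k$-sharing of width $QK$ of its model. Let $\cB$ be the members of the batch that are still active afterwards. Their sharings are added, giving a $k$-sharing of $\Sigma_{\cB}$.
\item All active users reshare it into a $Q$-sharing of width $K$.
\item If at least $T+k$ users are still active, the stage \emph{succeeds}. The users form \eqref{reshare} with $T+k$ of them as $\mathcal J$, add the result to the accumulator, and add $\cB$ to $\cS$. Otherwise the stage \emph{fails}, and the accumulator and $\cS$ stay as they were.
\end{enumerate}

\item {\bf Lowering the threshold.} If $Q>K$, the $Q$-sharing is reshared into a $K$-sharing of width $1$, one segment at a time. For each segment, $M$ active users participate. If one of them drops out during the segment, the segment is repeated.

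\item {\bf Fallback.} The number of active users is checked at the start, after the direct method, after each stage, and after each attempt at a segment in phase 2. If it is below $M$, phases 1 and 2 are abandoned. Every active user then deals a $K$-sharing of width $1$ of its model. The set $\cS$ is redefined as the set of users still active afterwards, and their sharings are added. If the number never falls below $M$, this phase is skipped. In particular it is skipped when $Q=K$.

\item {\bf Recovering the result.} The $K$-sharing is opened one segment at a time, each by $U$ active users. Let $\xi=(U-Ku)^+/T\in[0,1]$, with $\xi=0$ if $T=0$. For a fraction $\xi$ of the segments (up to rounding), $U-1$ of these users send their shares to the remaining one, who interpolates and sends that part of $\Sigma_{\cS}$ to the server. For the other segments, all $U$ send their shares to the server. If one of the $U$ users drops out during a segment, the segment is repeated.
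\end{enumerate}

\subsection{Proof of correctness}
Two users who are active at the end of a step were active throughout it, so all messages between them in that step were delivered. In a successful stage, every remaining user therefore holds its shares from all members of $\cB$ and of $\mathcal J$. By \eqref{reshare} and induction, after each stage every active user holds its share of a $Q$-sharing of $\Sigma_{\cS}$. The direct method has the same property.

A successful stage reduces the number of pending users. A failed stage involves a dropout, because $T+k\le m$. Hence phase 1 terminates. Unless the fallback is triggered, it ends with all active users in $\cS$, and phase 2 always finds $M$ participants. The fallback also ends with all active users in $\cS$.

Thus phase 4 begins with every active user holding its share of a $K$-sharing of $\Sigma_{\cS}$, and $\cS$ does not change again. At least $U=T+K$ users are always active, so each segment can be interpolated. At most $D$ repetitions occur in total, so the scheme stops and the server obtains $\Sigma_{\cS}$.

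\subsection{The communication loads}
\begin{lemma}\label{lem:batch}
Under every dropout pattern, the batch method costs at most $(1+3\theta)^3\Psi_Q$.
\end{lemma}
\begin{proof}
Let $p(m)=m/(m-T)$, which is nonincreasing for $m>T$. Then
\begin{equation}\label{rank}
\Psi_Q=\sum_{r=1}^Np(\max\{r,M\}).
\end{equation}
Keeping the first $m$ terms shows that $m\,p(m)\le\Psi_Q$ for $M\le m\le N$. Every stage starts with $m\ge M$. If its batch has $b$ users, it costs at most
\begin{equation}\label{stage}
\frac{b(m-1)}{k}+\frac{m(m-1)}{kQ}\le(1+\theta)\,p(m)\,(b+\theta^3m).
\end{equation}

\emph{Successful stages.} If such a stage starts with $r_0$ pending users, assign to it the integers $r_0-b+1,\dots,r_0$. They are all at most $m$. No member of the batch is pending afterwards, so no integer is assigned twice. By \eqref{rank}, the sum of $b\,p(m)$ over all successful stages is at most $\Psi_Q$.

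If $b\ge\theta^2m$, then \eqref{stage} is at most $(1+\theta)^2b\,p(m)$. A successful stage with a smaller batch leaves nobody pending, so there is at most one. Its additional cost is at most $(1+\theta)\theta^3m\,p(m)\le\theta(1+\theta)^2\Psi_Q$. The successful stages thus cost at most $(1+\theta)^3\Psi_Q$.

\emph{Failed stages.} Since $m\ge Q$, we have $1\le\theta^3m\le\theta^2m$, and so $b+\theta^3m\le3\theta^2m$. With $h=m-T$, the cost \eqref{stage} is at most
\[
3\theta^2(1+\theta)\frac{(h+T)^2}{h}\le6\theta^2(1+\theta)\Big(h+\frac{T^2}{h}\Big).
\]
After a failure, the new value of $h$ is at most $k-1<h/(1+\theta)$. The starting values of $h$ in the failed stages therefore lie in $[Q,N]$ and decrease by a factor of at least $1+\theta$ each time. Summing two geometric series,
\[
\sum_{\text{failed}}\Big(h+\frac{T^2}{h}\Big)\le\frac{1+\theta}{\theta}\Big(N+\frac{T^2}{Q}\Big)\le\frac{1+\theta}{\theta}\Psi_Q ,
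\]
where the last step is \eqref{psi}. The failed stages cost at most $6\theta(1+\theta)^2\Psi_Q$.

The total is at most $(1+\theta)^2(1+7\theta)\Psi_Q$. By the inequality of arithmetic and geometric means, this is at most $(1+3\theta)^3\Psi_Q$.
\end{proof}

The direct method costs at most $N(N-1)/Q$, so phase 1 costs at most $P_Q$. Repeated segments cost $O(\sqrt L)$ symbols in total, which is negligible. Apart from these, phase 2 costs at most $M(N-1)/(QK)$. The fallback runs at most once, among at most $M-1$ users, and costs at most $(M-1)(M-2)/K$. Hence phases 1 to 3 have user-to-user load at most $G_Q$ and use no uplink.

Phase 4 has user-to-user load $\xi(U-1)/K=\Delta(u)$ and uplink load $\xi+(1-\xi)U/K=\min\{u,U/K\}$. These are the loads claimed in Theorem~\ref{thm:ach}.

\subsection{Proof of privacy}
Fix a pattern and a set $\cT$ with $|\cT|\le T$. The pattern determines the schedule and $\cS$. The final view is then an $\mathbb F$-linear function $Y(w,z)$ of the models $w$ and the uniform vector $z$ of all random coefficients. This includes interrupted messages and abandoned sharings.

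\begin{lemma}\label{lem:zero}
If $w_{\cT}=0$ and $\sum_{n\in\cS}w_n=0$, then there is a $z^*$ with $Y(w,z^*)=0$.
\end{lemma}
\begin{proof}
For every $k$, the matrix $(\alpha_n^{k+j-1})_{n\in\cT,\,j\in[T]}$ has full row rank. So there is an $\mathbb L$-linear map that extends any $k$ lowest coefficients to a polynomial of degree less than $T+k$ vanishing at $\alpha_n$ for all $n\in\cT$. Fix one such map for each $k$, apply it coordinatewise to vector coefficients, and call the polynomials in its image \emph{$k$-special}. For a given width, they form a linear space. A $k$-special polynomial whose $k$ lowest coefficients vanish is zero.

Follow the execution on input $w$ in chronological order. Each time a user deals a $k$-sharing, for any $k$, choose its fresh coefficients so that all its polynomials are $k$-special. Set unused coefficients to zero. This defines $z^*$.

Every share dealt to a member of $\cT$ is zero. The members of $\cT$ have zero models, so they deal only sharings of zero, and their coefficients in $z^*$ are zero as well. The $K$-sharing opened in phase 4 consists of linear combinations of $K$-special polynomials. It encodes $\sum_{n\in\cS}w_n=0$, so all its polynomials are zero. Thus every message of phase 4 is zero, and $Y(w,z^*)=0$.
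\end{proof}

Let $w'$ and $w''$ agree on $\cT$ and have the same sum over $\cS$. Lemma~\ref{lem:zero} applied to $w''-w'$ gives $Y(w'',z+z^*)=Y(w',z)$ for all $z$. Since $z+z^*$ is uniform, the two views have the same distribution. This completes the proof of Theorem~\ref{thm:ach}.

\section{Converse and optimality}\label{sec:conv}
Fix any scheme, linear or not, and write $u=\Rup^{(L)}$. Let the models be independent and uniform. The server recovers a uniform vector of length $L$ that is independent of its randomness, so $u\ge1$. We prove \eqref{conv1} and \eqref{conv2} for $\Rus^{(L)}$ up to terms of order $1/L$. Their right sides are continuous and nonincreasing in $u$, so the bounds pass to $\mathcal C_{N,D,T}$.

Averaging over honest sets is used as in~\cite{sun}; see also~\cite{zhaosun2}. The new ingredient is the stopping time defined next, which is similar in spirit to the critical configurations of~\cite{flp}.

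\subsection{Locked users}
Fix $m$ with $U+1\le m\le N$. In the \emph{reference run}, the users in $\cA=[m]$ are always active and the others are never active. States and views refer to this run unless we say otherwise. A \emph{continuation from $t$} is a pattern that agrees with it in slots $1,\dots,t$, where $t\ge1$. A continuation has the same states up to time $t$, and its output set satisfies $\cS\subseteq\cA$.

A \emph{coalition} is a set $\cT\subseteq\cA$ with $|\cT|\le T$. It is \emph{blind at time $t$} if the distribution of $Y_{\cT}^t$ given the models depends only on $\W_{\cT}$. In that case $Y_{\cT}^t$ is independent of $\W_{\cA\setminus\cT}$. A user $i\in\cA$ is \emph{locked at time $t$} if some coalition not containing $i$ is not blind at time $t$.

Nobody is locked at time $0$, and a locked user stays locked. At the end everybody in $\cA$ is locked, since the server alone knows $\Sigma_{\cA}$. Let $t_i\ge1$ be the first time at which $i$ is locked. Let $t^*=\max_it_i$, attained by user $i^*$.

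\begin{lemma}\label{lem:lock}\leavevmode
\begin{enumerate}
\item[(a)] If $t\ge t_i$, every continuation from $t$ has $i\in\cS$.
\item[(b)] If $t\ge t_i$, then $\W_i$ is a function of $(V_0^t,V^t_{\cA\setminus\{i\}})$.
\item[(c)] For every $\cB\subseteq\cA$ of size $U$, the sum $\Sigma_{\cA}$ is a function of $(V_0^{t^*},V_{\cB}^{t^*})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose a continuation from $t$ has $i\notin\cS$, and let $\cT$ be a coalition not containing $i$. By privacy in the continuation, the distribution of $Y^t_{\cT}$ does not change when only $\W_i$ changes. By privacy in the reference run, it depends only on $\W_{\cT}$ and $\Sigma_{\cA}$. Changing $\W_i$ can give $\Sigma_{\cA}$ any value, so the distribution depends only on $\W_{\cT}$. Thus every such $\cT$ is blind at time $t$, contradicting $t\ge t_i$.

(b) Let $i$ drop out after slot $t$, and let the rest of $\cA$ stay. This is allowed because $m\ge U+1$. By (a), $\cS=\cA$. All later symbols are functions of $(V_0^t,V^t_{\cA\setminus\{i\}})$. These states therefore determine $\Sigma_{\cA}$, and they contain all its terms except $\W_i$.

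(c) Let $\cA\setminus\cB$ drop out after slot $t^*$. By (a), $\cS=\cA$, and all later symbols are functions of $(V_0^{t^*},V_{\cB}^{t^*})$.
\end{proof}

The next lemma tracks the dual total correlation~\cite{han} of the honest users. Its monotonicity under public messages is familiar from secret key agreement~\cite{cn}.

\begin{lemma}\label{lem:dtc}
Let $\cT$ be a coalition and $\cH=\cA\setminus\cT$. The number of symbols sent between members of $\cH$ in slots $1,\dots,t$ is at least
\begin{equation}\label{dtc}
H(\W_{\cH}\mid Y^t_{\cT})-\sum_{i\in\cH}H(\W_i\mid V^t_{\cH\setminus\{i\}},Y^t_{\cT}).
\end{equation}
\end{lemma}
\begin{proof}
Omit time indices, write $Y=Y_{\cT}$, and let
\[
\Phi=H(V_{\cH}\mid Y)-\sum_{i\in\cH}H(V_i\mid V_{\cH\setminus\{i\}},Y).
\]
Initially $\Phi=0$ by independence. Consider the transmission of a symbol $X$.
\begin{itemize}
\item If the sender is the server or lies in $\cT$, then $X$ is a function of $Y$, and no term changes.
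\item If $i\in\cH$ sends to the server or to $\cT$, only the first term and the $i$th summand change. The change in $\Phi$ is $H(X\mid V_{\cH\setminus\{i\}},Y)-H(X\mid Y)\le0$.
\item If $i\in\cH$ sends to another member of $\cH$, only the $i$th summand changes. The change in $\Phi$ is $H(X\mid V_{\cH\setminus\{i\}},Y)\le1$.
\end{itemize}
So $\Phi$ is at most the number of symbols sent within $\cH$. Since $V_i$ contains $\W_i$, the chain rule gives
\[
H(V_{\cH}\mid Y)\ge H(\W_{\cH}\mid Y)+\sum_{i\in\cH}H(V_i\mid \W_i,V_{\cH\setminus\{i\}},Y).
\]
The $i$th summand here equals $H(V_i\mid V_{\cH\setminus\{i\}},Y)-H(\W_i\mid V_{\cH\setminus\{i\}},Y)$. Hence $\Phi$ is at least \eqref{dtc}.
\end{proof}

\subsection{Proof of the first bound in Theorem~\ref{thm:conv}}
Let $E_1$ be the number of user-to-user symbols in slots $1,\dots,t^*$. Take a coalition $\cT$ of size $T$. Put $\cH=\cA\setminus\cT$, $h=m-T\ge2$ and $t=\max_{i\in\cH}t_i\le t^*$.

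Some member of $\cH$ is not locked at time $t-1$, so $\cT$ is blind at that time. One slot adds at most one symbol to its view. Therefore $H(\W_{\cH}\mid Y_{\cT}^t)\ge hL-1$. By Lemma~\ref{lem:lock}(b), all subtracted terms in \eqref{dtc} vanish. So at least $hL-1$ symbols are sent within $\cH$ by time $t^*$.

For a uniformly random $\cT$, a given pair of users lies in $\cH$ with probability $h(h-1)/(m(m-1))$. Averaging gives
\begin{equation}\label{before}
E_1\ge\frac{m(m-1)}{m-T-1}\,(L-1).
\end{equation}

Now choose $\cB\subseteq\cA\setminus\{i^*\}$ of size $U$, and let $\cA\setminus\cB$ drop out after slot $t^*$. Let $E_2$ be the number of user-to-user symbols sent after $t^*$ in this continuation. We claim that $E_2\ge\Delta(u)L-O(1)$. This is trivial for $T=0$, so let $T\ge1$.

Take $\cT\subseteq\cB$ of size $T$. It does not contain $i^*$, so it is blind at time $t^*-1$. The output set $\cS$ contains the nonempty set $\cB\setminus\cT$. Hence $H(\Sigma_{\cS}\mid Y_{\cT}^{t^*})\ge L-1$. The final view determines $\Sigma_{\cS}$. It is a function of $Y_{\cT}^{t^*}$ and of the later symbols sent from $\cB\setminus\cT$ to $\cT$ or to the server. There are therefore at least $L-1$ such symbols.

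For a uniformly random $\cT\subseteq\cB$, an uplink symbol is of this kind with probability $K/U$, and a user-to-user symbol with probability $KT/(U(U-1))$. Thus
\[
\frac KU\,uL+\frac{KT}{U(U-1)}\,E_2\ge L-1,
\]
which together with $E_2\ge0$ proves the claim.

The continuation sends $E_1+E_2$ user-to-user symbols in a single execution. Taking $m=N$ and $m=U+1$ in \eqref{before} proves \eqref{conv1}.

\subsection{Proof of the second bound in Theorem~\ref{thm:conv}}
This bound shows that the cost of storing the sum redundantly adds to the cost of collecting the models. For $K=1$ the extra term is analogous to the cost, found in~\cite{sun}, of delivering the sum to every party.

Take $m=N$. Let $n_1,\dots,n_s$ be a uniformly random sequence of distinct users other than $i^*$, and let $\cR_j=\{n_1,\dots,n_j\}$ and $\cR=\cR_s$. Expectations below are over this sequence, and entropies are computed for each fixed sequence. Consider the total correlation
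\[
\Gamma=\sum_{n\in\cR}H(V_n\mid V_0)-H(V_{\cR}\mid V_0)=\sum_{l=1}^sI(V_{n_l};V_{\cR_{l-1}}\mid V_0).
\]

\emph{Lower bound at time $t^*$.} Let $a_j=\mathbb E\,I(\Sigma_{\cA};V_{n_{j+1}}\mid V_{\cR_j},V_0)$. The coalition $\cR_T$ is blind at time $t^*-1$, so $H(\Sigma_{\cA}\mid V_{\cR_T},V_0)\ge L-1$ at time $t^*$. By Lemma~\ref{lem:lock}(c), $H(\Sigma_{\cA}\mid V_{\cR_U},V_0)=0$. Thus $a_T+\dots+a_{U-1}\ge L-1$, and some $j<U$ has $a_j\ge(L-1)/K$.

For $l>U$, the pair $(V_{\cR_{l-1}},V_0)$ determines both $\Sigma_{\cA}$ and $V_{\cR_j}$. Therefore
\[
I(V_{n_l};V_{\cR_{l-1}}\mid V_0)\ge I(V_{n_l};\Sigma_{\cA}\mid V_{\cR_j},V_0).
\]
By symmetry of the random sequence, the right side has expectation $a_j$. It follows that
\begin{equation}\label{tclow}
\mathbb E\,\Gamma\ge(s-U)(L-1)/K .
\end{equation}

\emph{Upper bound at time $t^*$.} For a symbol $X$ sent by user $i$, let $\nu(X)=H(X\mid V_0,V_{\cA\setminus\{i\}})\in[0,1]$, with the states taken just before it is sent. The quantity $H(\W_i\mid V_0,V_{\cA\setminus\{i\}})$ starts at $L$ and is zero at time $t^*$, by Lemma~\ref{lem:lock}(b). It changes only when $i$ sends a symbol $X$, and then it falls by at most $\nu(X)$. Summing over $i$ and removing the at most $uL$ uplink symbols gives
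\begin{equation}\label{nov}
\sum_X\nu(X)\ge(N-u)L,
\end{equation}
where $X$ ranges over the $E_1$ user-to-user symbols sent by time $t^*$.

Initially $\Gamma=0$. A symbol sent by the server does not change $\Gamma$. An uplink symbol increases no $H(V_n\mid V_0)$ and decreases $H(V_{\cR}\mid V_0)$ by at most $1$, so it increases $\Gamma$ by at most $1$. A symbol $X$ from user $i$ to user $n$ changes $\Gamma$ only if $n\in\cR$. In that case the change is
\[
H(X\mid V_n,V_0)-H(X\mid V_{\cR},V_0).
\]
This is always at most $1$, and it is at most $1-\nu(X)$ if $i\notin\cR$.

Let $\rho=s/(N-1)$. Then $\Pr(n\in\cR)\le\rho$ and $\Pr(i,n\in\cR)\le\rho^2$, so the expected change is at most $\rho(1-\nu(X))+\rho^2$. By \eqref{nov},
\[
\mathbb E\,\Gamma\le\rho(1+\rho)E_1-\rho(N-u)L+uL .
\]
Comparing with \eqref{tclow} and dividing by $\rho L$ proves \eqref{conv2}. This completes the proof of Theorem~\ref{thm:conv}.

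\subsection{Proof of Theorem~\ref{thm:opt}}
\emph{Part 1.} If $D=1$, then $K=N-T-1$ and $G_K\le N(N-1)/K$. So Theorem~\ref{thm:ach} meets \eqref{conv1}.

\emph{Part 2.} By \eqref{conv1},
\begin{equation}\label{simple}
R^*(u)\ge\max\{N,\,T^2/K\}.
\end{equation}
By \eqref{psi}, $G_K\le64\Psi_K\le128(N+T^2/K)$. Also $\Delta(u)\le U/K\le N$.

\emph{Part 3.} We have $\Delta(u)\le1+T/K\le1+\sqrt{N+T^2/K}$, so this term is negligible. By passing to subsequences, we may assume that $K\to\infty$ or that $K$ is constant.

If $K\to\infty$, then \eqref{psi} and the hypothesis on $T^2/(NK)$ give $G_K\le(1+o(1))\max\{N,T^2/K\}$. This matches \eqref{simple}, and this maximum is asymptotic to $N+(N+T^2)/K$.

If $K$ is constant and $T^2/N\to\infty$, take $Q=\lceil\sqrt N\rceil=o(T)$. When $Q>N-T$, we have $N=(1+o(1))T$ and $G_K\le N^2/K$. Otherwise $P_Q=O(N+T^2/Q)=o(T^2)$ and $(T+Q)N/Q=o(T^2)$, so $G_Q\le(1+o(1))T^2/K$. In both cases the upper bound matches \eqref{simple}.

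If $K$ is constant and $T=o(\sqrt N)$, take $Q=\lceil(T+1)^{1/2}N^{1/4}\rceil$. Then $T+1=o(Q)$ and $Q=o(\sqrt N)$. The three terms of $G_Q$ are at most $(1+o(1))N$, $(1+o(1))N/K$ and $o(N)$. For the converse, note that $U+Ku=o(N)$, and take $s=\lceil\sqrt{N(U+Ku)}\rceil$ in \eqref{conv2}. Then $s=o(N)$ and $U+Ku=o(s)$, which gives $R^*(u)\ge(1-o(1))(N+N/K)$. \hfill$\square$

\section{Conclusion}
When users may drop out at any time, the optimal user-to-user load of secure aggregation is $\Theta(N+T^2/K)$, and this order is attained at the minimum uplink load. We found the exact capacity region for one dropout, and the leading constant when $T^2/(NK)$ tends to zero or to infinity. The exact region for $D\ge2$ remains open. So does the leading constant, in general, when $T^2$ and $NK$ have the same order. For example, at $T=D=N/3$ our bounds are asymptotically $3N/2$ and $(5+\ln2)N/3$, compared with $3N$ for \texttt{SwiftAgg+}.

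\end{document}
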